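# Efficient Estimation in Marginal Partially Linear Models Uniformly over Designs: A Necessary and Sufficient Condition for Convex Nuisance Classes

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask for which classes of nonparametric components the parametric part of a marginal partially linear model can be estimated efficiently, uniformly over covariate designs. The least favourable direction is assumed bounded but not smooth. The class is fixed, uniformly bounded and of finite uniform entropy. For every such class and every smooth increasing link, efficient estimation requires that the nonparametric component be estimable at rate $o(n^{-1/4})$, and $\sqrt n$-consistent estimation requires the rate $O(n^{-1/4})$. This holds even for iid data with Gaussian errors. For convex classes both conditions are also sufficient, with no logarithmic gap. Sufficiency holds for independent, non-identically distributed clusters of bounded size under moment conditions, with efficiency requiring a correctly specified covariance. Convexity cannot be dropped from the sufficiency statement.

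Key words: balancing weights, clustered data, generalized estimating equations (GEE), metric entropy, partially linear models, semiparametric efficiency, shattering dimension.

Running Heading: When Is the Efficiency Bound Attainable?

## 1 Introduction

In a marginal partially linear model, the mean of a clustered response depends on a covariate $X$ through a coefficient $\beta$ and on a covariate $T$ through an unknown function $\theta$. Lin & Carroll (2001) and Wang *et al.* (2005) studied the information bound for $\beta$ under normality. Huang *et al.* (2007) derived it from conditional moment restrictions and, for the identity link, attained it by spline GEE. Cheng *et al.* (2014) extended that method to additive components and general links.

Two observations of Huang *et al.* (2007) motivate this work. First, their estimator needs only Hölder smoothness $\alpha>1/2$, for both $\theta$ and the least favourable direction $\psi^*$. Second, it does not need identically distributed clusters, and they expected other iid results to extend likewise. One would like to know what property of the nuisance class lies behind the exponent $1/2$, and whether the answer depends on the sampling scheme. One would also like to avoid smoothness of $\psi^*$. With clusters, this function solves an integral equation involving the joint law of the covariates, about which the model says nothing.

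We answer these questions when performance is required uniformly over designs. Let $\theta$ range over a fixed, uniformly bounded class $\Theta$ with finite uniform entropy $H(\varepsilon)$, and put
$$A(\Theta)=\limsup_{\varepsilon\to0}\varepsilon^2H(\varepsilon).$$
For convex $\Theta$, under the boundedness and moment conditions of Section 4.1, there are three cases.

| $A(\Theta)$ | Best rate for $\theta$ | Estimation of $\beta$ |
|---|---|---|
| zero | $o(n^{-1/4})$ | the information bound is attainable |
| positive and finite | $O(n^{-1/4})$ but not $o(n^{-1/4})$ | the rate $\sqrt n$ is attainable, the bound is not |
| infinite | not $O(n^{-1/4})$ | the rate $\sqrt n$ is not attainable |

The negative statements hold without convexity. Thus the $n^{-1/4}$ condition, familiar as a sufficient condition (Newey, 1994; Chernozhukov *et al.*, 2018), is necessary for every such class once nothing is assumed about the smoothness of $\psi^*$. When $\psi^*$ is smooth it can be relaxed (Donald & Newey, 1994; Robins *et al.*, 2009).

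The closest positive result is that of Hirshberg & Wager (2021). For iid data, they estimate linear functionals efficiently over absolutely convex Donsker classes, without smoothness of the optimal weights. Our estimator belongs to the same family of balancing methods (Donoho, 1994; Zubizarreta, 2015; Armstrong & Kolesár, 2018). However, $A(\Theta)=0$ allows the entropy integral to diverge, so the optimal population weights need not balance the sample. The new step shows that a small change in those weights restores balance.

On the negative side, Ritov & Bickel (1990) and Robins *et al.* (2009) treat particular smoothness classes, and we borrow the latter's device of correlated random signs. Structure-agnostic analyses (Balakrishnan *et al.*, 2023; Gu *et al.*, 2026; Hu & Simchi-Levi, 2026) express the risk through the error levels of black-box learners. Our lower bound applies to each given class. It rests on finding approximate high-dimensional boxes in any class with $A(\Theta)>0$, using work of Alon *et al.* (1997) and Rudelson & Vershynin (2006).

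Section 2 gives the model and Section 3 the estimator. The results are in Section 4, examples in Section 5 and remarks in Section 6. Proofs are in the Appendix.

## 2 The Model

There are $n$ independent clusters, not necessarily identically distributed. Cluster $i$ has a response $Y_i\in\mathbb R^{m_i}$, an $m_i\times p$ matrix $X_i$ with rows $X_{ij}^t$, and covariates $T_i=(T_{i1},\dots,T_{im_i})$. The $T_{ij}$ lie in a measurable space $\mathcal T$ with measurable singletons. They may be random or fixed, and may vary within a cluster or not. With functions acting coordinatewise, we assume
$$E(Y_i\mid X_i,T_i)=\mu_i=\mu\{X_i\beta+\theta(T_i)\},\qquad\theta\in\Theta. \tag{1}$$
The inverse link $\mu$ is known and twice continuously differentiable, with $\mu'>0$. Write $e_i=Y_i-\mu_i$, $\Sigma_i=\operatorname{var}(Y_i\mid X_i,T_i)$ and $\Delta_i=\operatorname{diag}[\mu'\{X_i\beta+\theta(T_i)\}]$.

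Let $H(\varepsilon)$ be the supremum, over finitely supported probability measures $Q$, of the logarithm of the size of a smallest $\varepsilon$-net of $\Theta$ in $L_2(Q)$. The following is assumed throughout.

(S) The class $\Theta$ does not depend on $n$, its members are measurable and bounded by 1, and $H(\varepsilon)<\infty$ for all $\varepsilon>0$. Every member is a pointwise limit of a sequence from a fixed countable subset.

The last requirement only ensures measurability, and the bound 1 can be replaced by any constant.

Define the inner product $\langle f,g\rangle=n^{-1}\sum_iE(f_i^t\Delta_i\Sigma_i^{-1}\Delta_ig_i)$. Let $\psi^*=(\psi_1^*,\dots,\psi_p^*)$ consist of the projections of the columns of $X$ onto the closed linear span of $\Theta-\Theta$. The information is
$$I=\frac1n\sum_iE\big[\{X_i-\psi^*(T_i)\}^t\Delta_i\Sigma_i^{-1}\Delta_i\{X_i-\psi^*(T_i)\}\big]. \tag{2}$$
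When the span is dense among functions of $T$, this is the bound (16) of Huang *et al.* (2007).

## 3 The Estimation Method

We estimate $u^t\beta$ for a given unit vector $u$. The method uses the constant $\kappa$ of Section 4.1 and tuning constants $\lambda,R,b$. Divide the clusters into two halves by independent fair coins, and carry out the following steps for each half $S$.

*Step 1: pilot fit.* Choose $\varepsilon\in(0,1]$ to minimize, within a factor of two,
$$\rho_n^2=\varepsilon^2+\{H(\varepsilon)+p\log(3\kappa/\varepsilon)\}/n.$$
Take smallest $\varepsilon$-nets of $\{|\beta|\le\kappa\}$ and of $\Theta$, the latter for the empirical distribution of all the $T_{ij}$. Let $\mathcal N$ be the resulting finite set of mean arrays $f=(f_i)$. With $\chi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$, put
$$D(f,f')=\sum_{i\notin S}\chi\{\lambda(|Y_i-f_i|^2-|Y_i-f_i'|^2)\}.$$
Let $\tilde\mu$ minimize $\max_{f'\in\mathcal N}D(f,f')$ over $f\in\mathcal N$. Let $\tilde\beta,\tilde\theta,\tilde\Delta_i$ be the corresponding quantities. This robust form of least squares follows Audibert & Catoni (2011).

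*Step 2: weights.* Given working covariances $\tilde V_i$, choose vectors $a_i$, $i\in S$, to minimize $n^{-1}\sum_{i\in S}a_i^t\tilde\Delta_i^{-1}\tilde V_i\tilde\Delta_i^{-1}a_i$ subject to
$$\frac1n\sum_{i\in S}X_i^ta_i=u,\qquad|a_{ij}|\le R,\qquad\sup_{g\in\Theta-\Theta}\Big|\frac1n\sum_{i\in S}a_i^tg(T_i)\Big|\le\frac b{\sqrt n}. \tag{3}$$
If (3) is infeasible, set $a_i=0$.

*Step 3: correction.* For $i\in S$ put $\xi_i=\frac12a_i^t\tilde\Delta_i^{-1}(Y_i-\tilde\mu_i)$.

With $\bar\beta$ the average of the two pilot estimates, the estimator and its sandwich variance are
$$\hat\beta_u=u^t\bar\beta+\frac1n\sum_{i=1}^n\xi_i,\qquad\hat s^2=\frac1n\sum_{i=1}^n\xi_i^2.$$
Spline GEE makes its weights exactly orthogonal to a spline space. The last constraint in (3) makes them nearly orthogonal to all of $\Theta-\Theta$.

## 4 Asymptotic Results

### 4.1 Assumptions for the Asymptotic Results

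For $\kappa\ge1$, let $\mathcal P_n(\kappa)$ be the set of laws satisfying (1) and the following conditions.

(C1) $m_i\le\kappa$, $|X_{ij}|\le\kappa$ and $|\beta|\le\kappa$.

(C2) The eigenvalues of $\Sigma_i$ lie in $[1/\kappa,\kappa]$, and $E(|e_i|^4\mid X_i,T_i)\le\kappa$.

(C3) The eigenvalues of $I$ are at least $1/\kappa$, and $|\psi^*|\le\kappa$.

No density is assumed, and $\psi^*$ need not be continuous. For the estimator of Section 3 we also use the following condition.

(C4) For $i\in S$, $\tilde V_i$ does not use the responses in $S$. There are matrices $V_i$, depending only on the covariates, such that $n^{-1}\sum_i\|\tilde V_i-V_i\|\to0$ in probability, uniformly over the laws considered. The eigenvalues of $\tilde V_i$ and $V_i$ lie in $[1/\kappa,\kappa]$.

Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. An estimator sequence is *$\sqrt n$-consistent* on a model if $\sqrt n(\hat\beta_u-u^t\beta)$ is bounded in probability uniformly over that model. It is *efficient* if, for every $z>0$,
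$$\limsup_n\sup_PP\big\{\sqrt n\,|\hat\beta_u-u^t\beta|>z(u^tI^{-1}u)^{1/2}\big\}\le2\bar\Phi(z). \tag{4}$$
When we ask whether such estimators exist, they may be randomized and may use $\Theta$, $\kappa$ and the matrices $\Sigma_i$.

### 4.2 Estimation of the Parametric Part

**Theorem 1.** *Let $\Theta$ be convex, write $A=A(\Theta)$, and assume (C4). There are constants $\lambda,R,b_0$, depending only on $\kappa,p,\mu$, for which the following hold uniformly over $\mathcal P_n(\kappa)$.*

*(i) If $A<\infty$ and $b=b_0(1+A)^{1/2}$, then $\hat\beta_u$ is $\sqrt n$-consistent.*

*(ii) If $A=0$ and $b=b_n\to0$ slowly enough, then $\hat s=O_P(1)$ and*
$$\sqrt n(\hat\beta_u-u^t\beta)/\hat s\to N(0,1).$$
*How slowly $b_n$ must decrease depends only on $\Theta,\kappa,p,\mu$.*

*(iii) If in (ii) also $V_i=\Sigma_i$, then $\hat s^2\le u^tI^{-1}u+o_P(1)$, so $\hat\beta_u$ is efficient.*

As with ordinary GEE, a wrong working covariance leaves the confidence intervals in (ii) valid.

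### 4.3 Estimation of the Nonparametric Part

Consider observations $\theta(t_i)+e_i$, $i\le n$, with independent $N(0,1)$ errors, and define
$$r_n^2=\sup_{t_1,\dots,t_n}\inf_{\hat\theta}\sup_{\theta\in\Theta}\frac1n\sum_iE\{\hat\theta(t_i)-\theta(t_i)\}^2.$$
The next result is a version of the classical relation between entropy and risk (Yang & Barron, 1999). It gives $A(\Theta)$ its statistical meaning.

**Theorem 2.** *There are absolute constants $c,C>0$ such that*
$$cA(\Theta)\le\limsup_nnr_n^4\le CA(\Theta).$$

### 4.4 Lower Bounds

Let $d_-$ and $d_+$ be the minimum and maximum of $\mu'$ on $[-1,1]$, and put $\kappa_0=\max(3,2/d_-^2)$. Let $\mathcal G_n\subset\mathcal P_n(\kappa_0)$ consist of the iid laws with $p=m_i=1$, $X\in\{-1,1\}$, and $N(0,1)$ errors independent of the covariates.

**Theorem 3.** *Let $\Theta$ satisfy (S). It need not be convex.*

*(i) If $A(\Theta)=\infty$, then for every estimator sequence and every $h>0$,*
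$$\limsup_n\sup_{P\in\mathcal G_n}P(\sqrt n\,|\hat\beta-\beta|\ge h)\ge\bar\Phi(2).$$

*(ii) If $A(\Theta)>0$, there is $z>0$ such that, for every estimator sequence,*
$$\limsup_n\sup_{P\in\mathcal G_n}P(\sqrt{nI}\,|\hat\beta-\beta|>z)\ge20\bar\Phi(z).$$

The probability in (ii) is ten times that permitted by (4).

### 4.5 When the Efficiency Bound Can Be Achieved

Theorems 1–3 combine to give the main result.

**Corollary 1.** *For a convex class satisfying (S), the following are equivalent.*

*(a) $A(\Theta)=0$.*

*(b) $r_n=o(n^{-1/4})$.*

*(c) An efficient estimator exists on $\mathcal G_n$.*

*(d) Efficient estimators exist on $\mathcal P_n(\kappa)$ for all $p$, $\kappa$ and $u$.*

*The same equivalence holds with $A(\Theta)<\infty$, $r_n=O(n^{-1/4})$ and "$\sqrt n$-consistent" in the respective places.*

Since (a) involves only $\Theta$, attainability does not depend on the link. The implication from (c) to (d) shows that it is also unaffected by clustering, non-Gaussian errors and non-identical distributions.

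### 4.6 Discussion

*Nonconvex classes.* Without convexity the condition $A(\Theta)=0$ remains necessary, but something more is needed for sufficiency.

**Theorem 4.** *(i) If $\int_0^1H(\varepsilon)^{1/2}d\varepsilon<\infty$, then $A(\operatorname{conv}\Theta)=0$, and efficient estimators exist on every $\mathcal P_n(\kappa)$.*

*(ii) There is a countable class satisfying (S) with $A(\Theta)=0$ for which, under the identity link, no estimator is $\sqrt n$-consistent on $\mathcal P_n(3)$.*

The entropy statement in (i) is in the spirit of Dudley (1987).

*Splines do not suffice.* Take the identity link and $p=m_i=1$. Spline GEE then has the form $X^tMY/X^tMX$, where $M$ projects onto the orthogonal complement of the spline space. Other series estimators and penalized splines have the same form with a different $M$. For $0<s<1/2$, consider the convex class on $[0,1]$
$$\Theta_s=\Big\{\sum_{k\ge0}c_k\cos(\pi kt):\ \sum_k(1+k)^s|c_k|\le1\Big\}.$$

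**Theorem 5.** *We have $A(\Theta_s)=0$. Nevertheless, if $M\ne0$ is positive semidefinite and depends only on the $T_i$, then*
$$\sup_{P\in\mathcal P_n(3)}P\big(|X^tMY/X^tMX-\beta|\ge n^{-s}/15\big)\ge1/8.$$

Thus the bound is attainable on $\Theta_s$, although no basis or quadratic penalty chosen from the $T_i$ alone gives $\sqrt n$-consistency.

## 5 Examples

The upper entropy bounds used here are standard (van der Vaart & Wellner, 1996, Section 2.7). The lower bounds follow from (A.1) below by shattering a grid.

*Hölder classes.* For a ball of $\alpha$-smooth functions on $[0,1]^d$, $H(\varepsilon)\asymp\varepsilon^{-d/\alpha}$. Efficient estimation is possible exactly when $\alpha>d/2$. At $\alpha=d/2$ the rate $\sqrt n$ is attainable but the bound is not. For $d=1$, the exponent of Huang *et al.* (2007) is therefore sharp once smoothness of $\psi^*$ and the density conditions are removed.

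*Moduli of continuity.* Let $\Theta$ consist of the functions on $[0,1]$ bounded by 1 with a given concave modulus $\omega$. Then $A(\Theta)\asymp\limsup_{h\to0}\omega(h)^2/h$, so efficient estimation is possible exactly when $\omega(h)=o(h^{1/2})$. This includes $\omega(h)\asymp h^{1/2}/\log(1/h)$, for which the entropy integral diverges.

*Shape constraints.* For convex functions on $[0,1]^d$ with bounded values and Lipschitz constants, $H(\varepsilon)\asymp\varepsilon^{-d/2}$. The bound is attainable for $d\le3$. Only the rate is attainable for $d=4$, and neither is for $d\ge5$.

*Additive and varying coefficient models.* The property $A=0$ is preserved by finite sums and by multiplication by bounded covariates, which can be included in $T$. Theorem 1 therefore covers these models whenever each component class is convex with $A=0$.

## 6 Concluding Remarks

For bounded convex classes, one number decides whether the rate $\sqrt n$ and the information bound can be attained uniformly over designs. Uniformity matters here: the designs used in Theorem 3 are finitely supported and change with $n$. We do not characterize attainability for one fixed law of $T$, or for classes that change with $n$.

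An exact criterion for nonconvex classes remains open. Theorem 4 shows that it cannot be expressed through $A(\Theta)$ alone. Finally, although Step 2 is a convex program, the pilot fit was chosen for generality and we make no claim about its computational cost.

## Appendix

Constants $c,C$ may change from line to line, and $A=A(\Theta)$.

### A.1 Some Useful Lemmas

A class $F$ *$\varepsilon$-shatters* $t_1,\dots,t_N$ if there are levels $y_k$ such that, for every $\sigma\in\{-1,1\}^N$, some $f\in F$ satisfies $\sigma_k\{f(t_k)-y_k\}\ge\varepsilon$ for all $k$. Let $v_F(\varepsilon)$ be the largest such $N$, let $H_F$ be the uniform entropy of $F$, and write $v=v_\Theta$. Clipping functions to an interval does not increase $v_F$. There are at least $e^{N/8}$ sign vectors at mutual Hamming distance at least $N/4$, so
$$v_F(\varepsilon)\le8H_F(\varepsilon/4). \tag{A.1}$$

We use two results from Section 4 of Rudelson & Vershynin (2006). Their constants are absolute.

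(RV1) Suppose that $\bar v$ is decreasing, and that $v_F(x)\le\bar v(x)$ and $\bar v(4x)\le\bar v(x)/2$ for all $x\ge\varepsilon$. Then $H_F(C\varepsilon)\le C\bar v(\varepsilon)$.

(RV2) Suppose that $F$ consists of $[-1,1]$-valued functions on at most $M$ points, and that $v_F(c)\le\bar v$, where $1\le\bar v\le M$. Then $F$ has a sup-norm $1/4$-net of log cardinality at most $C\bar v\log^2(8M/\bar v)$.

**Lemma A.1 (approximate boxes).** *There are absolute constants $c_0,L>0$ with the following property. Let $0<A_0<A$ and $0<\delta\le1/2$. Along a sequence $\varepsilon\to0$ there are distinct points $t_1,\dots,t_N$, with*
$$N\varepsilon^2\ge c_0A_0/\log^2(1/\delta),$$
*and numbers $s_k\in[-1,1]$, $g_k\in[\varepsilon,L\varepsilon]$, such that for every $\sigma\in\{-1,1\}^N$ some $\theta_\sigma\in\Theta$ satisfies*
$$|\theta_\sigma(t_k)-s_k-g_k\sigma_k|\le\delta\varepsilon,\qquad k\le N.$$

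*Proof. Choice of scale.* By (A.1), $v$ is finite, and it vanishes beyond 1. If $a>\limsup x^2v(x)$, then $v(x)\le ax^{-2}+B/x$ for some $B$, and (RV1) gives $A\le Ca$. Hence there are arbitrarily small $\varepsilon_0$ with $\varepsilon_0^2v(\varepsilon_0)\ge cA_0$.

Choose $\varepsilon\ge\varepsilon_0$ with $\varepsilon v(\varepsilon)\ge\frac12\sup_{x\ge\varepsilon_0}xv(x)$, and put $N_0=v(\varepsilon)$. Then $\varepsilon N_0\ge cA_0/\varepsilon_0$. Thus $N_0\varepsilon^2\ge cA_0$, and $\varepsilon\to0$ as $\varepsilon_0\to0$. Also $v(x)\le2N_0\varepsilon/x$ for $x\ge\varepsilon$. By (RV1), $H(L_0\varepsilon)\le N_0/10$ for an absolute constant $L_0$. Put $L=10L_0$.

*Localization.* Take $N_0$ shattered points and one function for each sign pattern. For the uniform measure on these points, some ball of radius $L_0\varepsilon$, with centre $f$, contains at least $2^{N_0}e^{-N_0/10}$ of the functions. Each of these is within $L\varepsilon$ of $f$ except at $N_0/100$ points or fewer.

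There are at most $(200e)^{N_0/100}$ choices of the exceptional set and the signs on it. Fix the most common choice and delete that set. This leaves a family $F$ of at least $e^{N_0/2}$ functions with distinct sign patterns, all within $L\varepsilon$ of $f$ at every remaining point.

*Counting.* This step adapts arguments of Alon *et al.* (1997) and Mendelson & Vershynin (2003). At each point, cut the range of values into $K=\lceil2L/\delta\rceil$ bins of length at most $\delta\varepsilon$. No bin contains values of both signs, so each occupied bin is either high or low. A *box* is a set of points, possibly empty, with one high and one low bin at each. A family *realizes* the box if every combination of these bins occurs in it. Let $\nu(F')$ count the boxes realized by $F'\subset F$.

Suppose $|F'|\ge e^{N_0/4}$. By subadditivity of Shannon entropy, at some point each sign occurs in a fraction at least $1/20$ of $F'$. So there are subfamilies $F'_+$ and $F'_-$, each of size at least $|F'|/(20K)$, which at that point lie in a single high bin and a single low bin, respectively. No box realized by either subfamily involves that point. A box realized by both extends to a box that involves it and is realized by $F'$. Therefore
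$$\nu(F')\ge\nu(F'_+)+\nu(F'_-).$$
Iteration gives $\log_2\nu(F)\ge\lfloor N_0/\{4\log(20K)\}\rfloor$.

If the largest realized box has $N$ points, then $\nu(F)\le(eN_0K^2/N)^N$. The two bounds give $N\ge cN_0/\log^2K$ for large $N_0$. Take $s_k\pm g_k$ to be attained values in the two bins of this box. ∎

**Lemma A.2 (pilot fit).** *For a suitable $\lambda$, uniformly over $\mathcal P_n(\kappa)$,*
$$\frac1n\sum_{i=1}^n|\tilde\mu_i-\mu_i|^2=O_P(\rho_n^2).$$
*Moreover, $\limsup\sqrt n\rho_n^2\le4\sqrt A$.*

*Proof.* Condition on the covariates and put $d_f^2=\sum_{i=1}^n|f_i-\mu_i|^2$. The variables $Z_i=1(i\notin S)(|Y_i-f_i|^2-|Y_i-f_i'|^2)$ are independent, with
$$EZ_i=\tfrac12(|f_i-\mu_i|^2-|f_i'-\mu_i|^2),\qquad EZ_i^2\le C_1(|f_i-\mu_i|^2+|f_i'-\mu_i|^2).$$
Take $\lambda=1/(2C_1)$. Since $e^{\chi(x)}\le1+x+x^2/2$, we have $Ee^{D(f,f')}\le\exp\{\lambda(3d_f^2-d_{f'}^2)/4\}$.

Choose $f^*\in\mathcal N$ with $d_{f^*}^2\le Cn\varepsilon^2$, and put $B=3\lambda d_{f^*}^2/4+\log|\mathcal N|+x$. With probability at least $1-e^{-x}$, $D(f^*,f')\le B-\lambda d_{f'}^2/4$ for all $f'$. On this event, antisymmetry of $D$ and the definition of $\tilde\mu$ give
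$$\lambda d_{\tilde\mu}^2/4-B\le D(\tilde\mu,f^*)\le\max_{f'}D(f^*,f')\le B.$$
This proves the first claim. For the second, try $\varepsilon^4=A'/n$ with $A'>A$. ∎

In the next lemma the independent clusters may have random sizes between 0 and $\kappa$. For an array $f=(f_{ij})$, write $\mathbb P_nf=n^{-1}\sum_{i,j}f_{ij}$ and $\mathbb Pf=E\mathbb P_nf$. A function on $\mathcal T$ is identified with the array $f(T_{ij})$.

**Lemma A.3 (rebalancing).** *Let $\Theta$ be convex. Let $a^0_{ij}$ be functions of the covariates of cluster $i$, with $|a^0_{ij}|\le K$ and $\mathbb Pa^0g=0$ for all $g\in\Theta-\Theta$. There is a constant $R_0=R_0(K,\kappa)$, and for each $\omega\in(0,1]$ a constant $\gamma=\gamma(K,\kappa,\omega)\in(0,1]$, with the following property. If $b$ is fixed and $A<\gamma b^2$, then with probability tending to one there is an array $a$ such that*
$$|a_{ij}|\le R_0,\qquad\mathbb P_n(a-a^0)^2\le\omega^2,\qquad\sup_{g\in\Theta-\Theta}|\mathbb P_nag|\le b/\sqrt n.$$
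*The convergence is uniform over the laws and over $a^0$.*

*Proof.* The class $F=(\sqrt n/b)(\Theta-\Theta)$ is convex and symmetric. For some $B$, $H(\varepsilon)\le\gamma b^2\varepsilon^{-2}+B\varepsilon^{-3/2}$ for all $\varepsilon$. Hence, for large $n$,
$$H_F(x)\le2H\{xb/(2\sqrt n)\}\le8\gamma n(x^{-2}+x^{-3/2}),\qquad x>0. \tag{A.2}$$

*Duality.* Let $R_1$ be a large constant, and put
$$\mathcal H=\{h:\mathbb P_nh^2\le\omega^2,\ |h_{ij}|\le R_1\},\qquad\|f\|_*=\max_{h\in\mathcal H}\mathbb P_nhf.$$
By the minimax theorem,
$$\min_{h\in\mathcal H}\sup_{f\in F}\mathbb P_n(a^0-h)f=\sup_{f\in F}(\mathbb P_na^0f-\|f\|_*).$$
If this is at most 1, then $a=a^0-h$ proves the lemma with $R_0=K+R_1$. Since $f/\|f\|_*\in F$ whenever $f\in F$ and $\|f\|_*>1$, it suffices to show that
$$\mathbb P_na^0f\le1\quad\text{for all }f\in F\text{ with }\|f\|_*\le1. \tag{A.3}$$

*Empirical tails.* Let $\|f\|_*\le1$. Put $x_0=R_1/\omega^2$ and $q=\mathbb P_n1(|f|>x_0)$. If $q>0$, the array
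$$h=\operatorname{sign}(f)\,1(|f|>x_0)\min(R_1,\omega/\sqrt q)$$
lies in $\mathcal H$. Were $\sqrt q>\omega/R_1$, we would have $\mathbb P_nhf\ge\omega x_0\sqrt q>1$. So the minimum equals $R_1$, and in all cases
$$\mathbb P_n|f|1(|f|>x_0)\le1/R_1. \tag{A.4}$$

*Population tails.* We claim that, with probability tending to one,
$$\mathbb P1(|f|>4x)\le8\,\mathbb P_n1(|f|>x)+8\kappa x^{-5/4} \tag{A.5}$$
for all $f\in F$ and all $x=2^lx_0$, $l\ge0$. Only $x\le\sqrt n/b$ matters, because $|f|\le2\sqrt n/b$. Fix such an $x$ and put $y=nx^{-5/4}\ge b^{5/4}n^{3/8}$.

Draw an independent copy of each cluster. On the pooled points, take a sup-norm $x$-net of $F$ clipped to $[-4x,4x]$. By (A.1), (A.2) and (RV2), its log cardinality is at most $Cnx^{-3/2}\log^2x$. This is at most $y/4$ if $R_1$ is large, since $x\ge R_1$.

For a net element $\varphi$, put $Z_i=\kappa^{-1}\sum_j1\{|\varphi(T_{ij})|>5x/2\}\in[0,1]$, and define $Z_i'$ likewise from the copy. If $\varphi$ approximates $f$, then on the pooled points
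$$1(|f|>4x)\le1(|\varphi|>5x/2)\le1(|f|>x).$$
Suppose (A.5) fails for $f$. By Chebyshev's inequality, the count of $\{|f|>4x\}$ in the copy is at least half its mean with conditional probability at least $1/2$. In that case
$$\sum Z_i'\ge4\sum Z_i+4y.$$
With $W=\sum(Z_i+Z_i')$, this implies $W\ge4y$ and $\sum(Z_i'-Z_i)\ge3W/5$.

Exchanging each cluster with its copy at random preserves the joint law, the net and $W$. By Hoeffding's inequality, the last event has probability at most $e^{-y/2}$ for each $\varphi$. So (A.5) fails at level $x$ with probability at most $2e^{-y/4}$. Summing over the $O(\log n)$ levels proves the claim.

For $\|f\|_*\le1$, (A.4) and (A.5) give
$$\mathbb P(|f|-4x_0)_+\le\sum_{x=2^lx_0}4x\,\mathbb P1(|f|>4x)\le64/R_1+C\kappa R_1^{-1/4}. \tag{A.6}$$

*The bounded part.* Let $[f]$ denote $f$ clipped to $[-4x_0,4x_0]$. Choose $R_1$, depending only on $K$ and $\kappa$, so large that also $K(65/R_1+C\kappa R_1^{-1/4})\le1/2$. Since $\mathbb Pa^0f=0$, (A.4) and (A.6) show that, for $\|f\|_*\le1$,
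$$\mathbb P_na^0f\le\tfrac12+\sup_{f'\in F}|(\mathbb P_n-\mathbb P)a^0[f']|.$$
By symmetrization and the maximal inequality for a finite net, the expectation of the supremum is at most
$$2\kappa K\big[\zeta+4x_0\{2(H_F(\zeta)+\log2)/n\}^{1/2}\big]$$
for any $\zeta>0$. Take $\zeta=1/(16\kappa K)$ and then $\gamma$ small. By (A.2), the expectation is at most $1/4$ for large $n$. The supremum has bounded differences of order $1/n$, so it is at most $1/2$ with probability tending to one. This proves (A.3). ∎

### A.2 Proof of Theorem 1

All stochastic orders are uniform over $\mathcal P_n(\kappa)$. Fix a half $S$ and treat the clusters outside it as empty. Put
$$U_i^0=2\cdot1(i\in S)\,\Delta_i\Sigma_i^{-1}\Delta_i\{X_i-\psi^*(T_i)\}I^{-1}.$$
These matrices are bounded. By the definition of $\psi^*$, each column satisfies the hypothesis of Lemma A.3. With $\mathbb I$ the identity matrix, we also have
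$$\frac1n\sum_iE\,X_i^tU_i^0=\mathbb I,\qquad\frac1n\sum_iE\,U_i^{0t}\Delta_i^{-1}\Sigma_i\Delta_i^{-1}U_i^0=2I^{-1}.$$

Apply the lemma to each column, with $b/(2p)$ in place of $b$, to obtain matrices $U_i$. Then
$$G=\frac1n\sum_SX_i^tU_i=\mathbb I+O(\omega)+o_P(1).$$
For small $\omega$, with probability tending to one, the vectors $a_i^*=U_iG^{-1}u$ satisfy (3) with $R=2pR_0$. They also satisfy
$$\frac1n\sum_Sa_i^{*t}\Delta_i^{-1}\Sigma_i\Delta_i^{-1}a_i^*\le2u^tI^{-1}u+C\omega+o_P(1). \tag{A.7}$$
For (i), fix such an $\omega$ and take $b_0=2p/\sqrt\gamma$. If $A=0$, the lemma applies to every fixed pair $(\omega,b)$. A diagonal argument then lets both tend to zero, and increasing $b_n$ preserves feasibility.

Let $\bar a$ solve Step 2 with $\Delta_i,V_i$ in place of $\tilde\Delta_i,\tilde V_i$. It depends only on the covariates and the split. By Lemma A.2 and (C4), the two objectives differ by $o_P(1)$, uniformly on their common convex feasible set. Strong convexity gives $n^{-1}\sum_S|a_i-\bar a_i|^2=o_P(1)$.

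Put $w_i=\frac12\Delta_i^{-1}\bar a_i$ and $\tilde w_i=\frac12\tilde\Delta_i^{-1}a_i$, so that $n^{-1}\sum_S|\tilde w_i-w_i|^2=o_P(1)$. Conditioning on the covariates, the split and the responses outside $S$ yields
$$n^{-1/2}\sum_S(\tilde w_i-w_i)^te_i=o_P(1),\qquad n^{-1}\sum_S\{(\tilde w_i-w_i)^te_i\}^2=o_P(1). \tag{A.8}$$

Since $\mu'$ is bounded away from zero on the relevant interval, Taylor's theorem gives
$$\tilde\Delta_i^{-1}(\mu_i-\tilde\mu_i)=X_i(\beta-\tilde\beta)+(\theta-\tilde\theta)(T_i)+O(|\mu_i-\tilde\mu_i|^2).$$
Use the three constraints in (3), Lemma A.2 and (A.8), and add the two halves. This gives
$$\Big|\sqrt n(\hat\beta_u-u^t\beta)-n^{-1/2}\sum_{i=1}^nw_i^te_i\Big|\le b+O_P(\sqrt n\rho_n^2)+o_P(1). \tag{A.9}$$
The $w_i$ are bounded, so (i) follows. In case (ii) the right side of (A.9) is $o_P(1)$.

Put $s_n^2=n^{-1}\sum w_i^t\Sigma_iw_i$. This is bounded above. When (3) is feasible, its first constraint also bounds $s_n^2$ away from zero. Conditionally on the covariates and the split, the Berry–Esseen theorem shows that $n^{-1/2}\sum w_i^te_i/s_n$ is asymptotically standard normal.

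By (A.8), Lemma A.2 and the fourth moment bound,
$$\hat s^2=n^{-1}\sum(w_i^te_i)^2+o_P(1)=s_n^2+o_P(1).$$
This proves (ii). If $V_i=\Sigma_i$, optimality of $\bar a$ and (A.7), applied to each half, give $s_n^2\le u^tI^{-1}u+o_P(1)$. This proves (iii). ∎

### A.3 Proof of Theorem 2

Least squares over an $\varepsilon$-net gives the standard bound $r_n^2\le C[\varepsilon^2+\{1+H(\varepsilon)\}/n]$. Taking $\varepsilon^4=A'/n$ with $A'>A$ proves the upper inequality.

For the lower inequality, use Lemma A.1 with $\delta=1/2$, and repeat each point $\lfloor c_1/\varepsilon^2\rfloor$ times. Choose at least $e^{N/8}$ sign vectors at mutual Hamming distance at least $N/4$. The corresponding functions have mutual empirical $L_2$ distances between $\varepsilon/2$ and $(2L+1)\varepsilon$. For a small absolute $c_1$, their Kullback–Leibler divergences are at most $N/32$. Fano's inequality gives $r_n^2\ge c\varepsilon^2$, so $nr_n^4\ge cN\varepsilon^2\ge cA_0$. Let $A_0\uparrow A$. ∎

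### A.4 Proof of Theorem 3

*Two priors.* Fix $A_0,\delta$ as in Lemma A.1, and constants $B>0$ and $0<\eta\le1/2$. Let $h>0$ be bounded and let $0\le w\le B$. All are chosen below. Limits are taken along the sequence $\varepsilon\to0$ of the lemma, with $n=\lceil B^2/\varepsilon^2\rceil$. Then eventually
$$n/N\le r:=2B^2\log^2(1/\delta)/(c_0A_0).$$

Under the prior $\Pi_\pm$, let $\beta=\pm h/\sqrt n$. Let $(\sigma_k,\tau_k)$, $k\le N$, be independent pairs of fair signs with
$$E\sigma_k\tau_k=\mp w/(g_k\sqrt n).$$
This is possible because $g_k\sqrt n\ge B$. Given the signs, let $\theta=\theta_\sigma$, let $T$ be uniform on $\{t_1,\dots,t_N\}$, and let $X\in\{-1,1\}$ satisfy $E(X\mid T=t_k)=\eta\tau_k$. The errors are standard normal. The covariates have the same marginal law under both priors.

Put $d_k=\mu'(s_k)$ and $\bar d^{\,2}=N^{-1}\sum d_k^2$. No nonzero linear functional of the values at $t_1,\dots,t_N$ is constant on $\{\theta_\sigma\}$. Hence $\Theta-\Theta$ spans all functions on these points. It follows that $|\psi^*|\le1$ and, uniformly in the signs,
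$$I=\bar d^{\,2}(1-\eta^2)+o(1). \tag{A.10}$$
Thus both priors are eventually supported on $\mathcal G_n$.

*An idealized experiment.* Write $k(i)$ for the index with $T_i=t_{k(i)}$. For small $\varepsilon$, the conditional mean vector of $Y_i-\mu(s_{k(i)})$, $i\le n$, is within Euclidean distance $\delta'=2d_+B\delta$ of the vector
$$\big(d_{k(i)}\{X_i\beta+g_{k(i)}\sigma_{k(i)}\}\big)_{i\le n}.$$
First suppose that it equals this vector.

Given the covariates, the pairs $(\sigma_k,\tau_k)$ remain independent. With $S_k=\sum_{i:k(i)=k}X_i$, the posterior mean of $\tau_k$ is
$$\hat\tau_k=\tanh(S_k\operatorname{artanh}\eta),\qquad|\hat\tau_k|\le\eta|S_k|.$$
The centred responses therefore follow a Gaussian location mixture with mean $\pm\nu$, where
$$\nu_i=d_{k(i)}(hX_i-w\hat\tau_{k(i)})/\sqrt n.$$

Let $n_k$ be the number of observations at $t_k$. Let $\tilde\sigma_k,\tilde\sigma_k'$ be independent centred draws from the posterior of $\sigma_k$. By Hoeffding's lemma, the chi-squared divergence of the mixture from $N(\pm\nu,\mathbb I)$ satisfies
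$$1+\chi^2=\prod_kE\exp(n_kd_k^2g_k^2\tilde\sigma_k\tilde\sigma_k')\le\exp\Big(C\varepsilon^4\sum_kn_k^2\Big).$$
This tends to one in probability, since $E\sum n_k^2\le n(1+r)$.

Put $D^2=E|\nu|^2$. The average of the two error probabilities of any test between the priors is then at least
$$E\bar\Phi(|\nu|)-o(1)\ge\bar\Phi(D)-o(1),$$
because $\bar\Phi$ is decreasing and convex on $[0,\infty)$. We have $EX_1\hat\tau_{k(1)}=\eta$, and expanding $ES_{k(1)}^2$ gives
$$D^2=\bar d^{\,2}(h^2-2hw\eta+w^2q),\qquad q=E\hat\tau_{k(1)}^2\le\eta^2\{1+r+\eta^2r(2+r)\}. \tag{A.11}$$

*Return to the model.* By the Neyman–Pearson lemma, shifting a standard Gaussian vector by at most $\delta'$ changes the probability of an event from $x$ to at least $\Phi\{\Phi^{-1}(x)-\delta'\}$. This function of $x$ is increasing and convex, so the bound survives averaging over signs, covariates and priors. Apply it to the test based on the sign of $\hat\beta$. Taking the supremum over the supports of the priors, we obtain
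$$\sup_PP(\sqrt n\,|\hat\beta-\beta|\ge h)\ge\bar\Phi(D+\delta')-o(1). \tag{A.12}$$

*Part (i).* Given $h$, take $\eta=1/2$ and $w=B=2h$. By (A.11), $D^2\le2d_+^2h^2r$ when $r\le1$. Choose $\delta$ so that $\delta'\le1$. Then choose $A_0$ so large that $r\le1$ and $D\le1$. Now (A.12) gives the claim.

*Part (ii).* Fix $A_0\in(0,A)$. Take $B=10/d_-$ and $\eta^2=1/\{4(1+r)\}$. As $\delta\to0$, $\eta$ is of order $1/\log(1/\delta)$, so we can fix $\delta$ with $\delta'\le\eta$. Put
$$z_0=4/\eta,\qquad h=z_0/\{\bar d(1-\eta^2)^{1/2}\},\qquad w=2\eta h\le B.$$
Then $q\le1/2$, and (A.11) gives
$$D^2\le z_0^2(1-2\eta^2)/(1-\eta^2)\le z_0^2(1-\eta^2).$$
Hence $D\le z_0-2\eta$. The normal hazard rate at $x$ is at least $x$, so
$$\bar\Phi(D+\delta')\ge\bar\Phi(z_0-\eta)\ge e^{\eta(z_0-\eta)}\bar\Phi(z_0)\ge40\bar\Phi(z_0).$$
By (A.10), $h\sqrt I\to z_0$. The claim follows from (A.12) with $z$ slightly smaller than $z_0$. ∎

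### A.5 Proof of Theorem 4

*Part (i).* Fix $Q$ and a smallest $\delta$-net $\mathcal N$ of $\Theta$. Let $F$ consist of the differences between members of $\Theta$ and their nearest net points. Then $\operatorname{conv}\Theta\subset\operatorname{conv}\mathcal N+\operatorname{conv}F$.

Put $J(\delta)=\int_0^\delta H^{1/2}$. By Dudley's inequality the Gaussian width of $F$, and hence of $\operatorname{conv}F$, is at most $CJ(\delta)$. By Sudakov's inequality, the $\varepsilon$-entropy of $\operatorname{conv}F$ is at most $CJ(\delta)^2/\varepsilon^2$. That of $\operatorname{conv}\mathcal N$ is at most $e^{H(\delta)}\log(3/\varepsilon)$.

Neither bound depends on $Q$, so $A(\operatorname{conv}\Theta)\le CJ(\delta)^2$. Let $\delta\to0$. Passing to the convex hull does not change (2), and Theorem 1 applies.

*Part (ii).* The construction uses the random covering idea of Wyner (1975) at many scales at once. For $l\ge2$, let $n=2^{20l}$ and let $\mathcal T_l$ be a block of $n$ points, the blocks being disjoint. For $6l\le j\le9l$, take a list of $M_j=\lceil\exp(4^j/j)\rceil$ sign vectors on $\mathcal T_l$, to be chosen below.

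Let $\Theta$ consist of zero and, for each $l$, the following functions extended by zero off $\mathcal T_l$:

- the sums $\sum_j2^{-j}u_j$, with $u_j$ from list $j$;
- the functions $n^{-1}1_{\{t\}}$, $t\in\mathcal T_l$.

The second kind ensures that $\Theta-\Theta$ spans all functions on the block. To form a sup-norm $\varepsilon$-net, only $O\{\log(1/\varepsilon)\}$ blocks need be considered. In each, it suffices to specify the $u_j$ with $2^{-j}\ge\varepsilon/4$ and to include the functions of the second kind. Thus $H(\varepsilon)=O\{\varepsilon^{-2}/\log(1/\varepsilon)\}$ and $A=0$, whatever the lists.

Take one observation at each point of $\mathcal T_l$, with $X_i\in\{-1,1\}$ and standard normal errors. Under $P_0$, let $\beta=0$, $\theta=0$ and $EX_i=0$. For the alternative, put $\varrho_j=2^j/\{3(jn)^{1/2}\}$, draw the $u_j$ independently and uniformly from their lists, and set
$$\theta=\sum_j2^{-j}u_j,\qquad EX=\phi=\sum_j\varrho_ju_j,\qquad\beta=-\sum_j2^{-j}\varrho_j.$$
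Here $|\phi|\le1/2$, all these laws lie in $\mathcal P_n(3)$, and $\sqrt n|\beta|\ge\sqrt l/3$. It remains to choose the lists so that the chi-squared divergence of the mixture from $P_0$ tends to zero.

Fill the lists with independent fair signs. Two independent selections use the same list positions for exactly the indices $j\in S$ with probability at most $\prod_{j\in S}M_j^{-1}$. Given $S$, the $n$ points contribute independently to the second moment of the likelihood ratio. Each contributes
$$E\{(1+X\phi)(1+X\phi')e^{mm'}\},\qquad m=\beta X+\theta,$$
where $X$ is a fair sign and primes refer to the second selection.

Since $|m|=O(n^{-0.3})$, we have $e^{mm'}=1+mm'+O(n^{-1.2})$. Also $E(1+X\phi)(1+X\phi')=1+\sum_S\varrho_j^2$. Let $\phi_S,\theta_S$ be the partial sums over $S$. The choice of $\beta$ gives
$$E\{(1+X\phi)m\mid X,(u_j)_{j\in S}\}=\beta\phi_S+\theta_S+X(\phi_S\theta_S-E\phi_S\theta_S).$$
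The term involving $mm'$ equals the second moment of this expression. So each point contributes at most
$$1+6\sum_{j\in S}(\varrho_j^2+4^{-j})+O(n^{-1.2}).$$
Summing over $S$, the average of $1+\chi^2$ over the lists is at most
$$\{1+o(1)\}\prod_j\big[1+M_j^{-1}\exp\{6n(\varrho_j^2+4^{-j})\}\big].$$
This tends to one, because $6n\varrho_j^2=\frac23\cdot4^j/j$ and $n4^{-j}\le2^{8l}=o(4^j/j)$. Suitable lists therefore exist. ∎

### A.6 Proof of Theorem 5

The class $\Theta_s$ lies in the sup-norm closure of the convex hull of $\{\pm(1+k)^{-s}\cos(\pi kt):k\ge0\}$. This set has entropy $O\{\log(1/\varepsilon)\}$, so $A(\Theta_s)=0$ by Theorem 4(i).

Take $T_i=(i-1/2)/n$. The vectors $(\cos\pi kT_i)_{i\le n}$, $0\le k<n$, are orthogonal, with squared length at least $n/2$. Hence one of them, say $y$ with index $k$, satisfies $y^tMy\ge\operatorname{tr}(M)/2$.

Let $X=y+\zeta$, where $\zeta$ has independent fair signs as entries. Let $\beta=0$ and $\theta(t)=(1+k)^{-s}\cos(\pi kt)$, with standard normal errors. Then $\psi^*=y$ and $I=1$, so the law lies in $\mathcal P_n(3)$.

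With probability at least $1/4$, both $\zeta^tMy\ge0$ and $\zeta^tM\zeta\le4\operatorname{tr}(M)$. On this event,
$$X^tMy\ge y^tMy,\qquad0<X^tMX\le(1+\sqrt8)^2y^tMy\le15\,y^tMy.$$
The conditional bias of the estimator is therefore at least $n^{-s}/15$. Its remaining error $X^tMe/X^tMX$ is conditionally symmetric, so it is nonnegative with probability at least $1/2$. ∎
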